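\documentclass[12pt]{article}
\usepackage{amsfonts,amssymb,amsmath}

\newtheorem{df}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{lm}{Lemma}
\newtheorem{pr}{Proposition}
\newtheorem{co}{Corollary}
\newtheorem{re}{Remark}

\def\R{{\mathbb R}}
\def\Z{{\mathbb Z}}
\def\E{{\mathbb E}}
\def\e{\varepsilon}
\DeclareMathOperator{\per}{per}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\Ric}{Ric}
\def\pf{\noindent{\bf Proof: \ }}
\def\endpf{\hfill\vrule height6pt width6pt depth0pt\medskip}

\title{Min--max isoperimetry for $k$ sets\\ in high dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $X$ be $n$-dimensional Gaussian space, the sphere $S^n$, or the $n$-th power of a fixed closed connected Riemannian manifold, with total measure $1$. If $\log k/\log n\to\infty$ and $\log k=o(n)$, the $k$-th min--max width of $X$ is $(1+o(1))\sqrt{\lambda_k/2\pi}$, where $\lambda_k$ is the $k$-th eigenvalue of the Laplacian. In the same range, the sphere has asymptotically the least normalized $k$-th width among closed connected $n$-manifolds with Ricci curvature at least $n-1$.
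\end{abstract}

\section{Introduction}

Equip $\R^n$ with the standard Gaussian measure $\gamma_n$ and weigh boundaries by its density, so that a hyperplane through the origin has area $1/\sqrt{2\pi}$. Schechtman \cite{sc} showed that the least area needed to divide $\R^n$ into $k\le n$ sets of equal measure is of order $\sqrt{\log k}$, and he asked about $k$ much larger than $n$. (For $k\le n+1$ the minimizers were later found by Milman and Neeman \cite{min}.) We study, for $k$ much larger than $n$, the min--max companion of this problem, in which $k$ sets are to be halved rather than separated from one another.

A {\em $k$-sweepout} is a continuous family of sets, closed under complements, which is topologically as rich as the family $\{f>0\}$ with $f$ ranging over the nonzero elements of a $(k+1)$-dimensional space of polynomials. The formal definition is Definition \ref{df:1} below. By the Borsuk--Ulam theorem, any $k$ given sets are simultaneously bisected by some member of the family. We ask for the infimum $W_k$, over all $k$-sweepouts, of the largest boundary area of a member. The question also makes sense on a closed manifold $X$ with its normalized volume. There the numbers ${\rm vol}(X)W_k(X)$ form the volume spectrum, which Gromov \cite{gr1} proposed as a nonlinear analogue of the Laplace spectrum $0=\lambda_0<\lambda_1\le\cdots$.

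Most of what is known concerns a fixed dimension $n$. Gromov \cite{gr2} and Guth \cite{gu} proved that $W_k$ is of order $k^{1/n}$. Guth's upper bound pushes hypersurfaces onto the boundary of a partition into about $k$ cells, and this is the link with the problem of \cite{sc}. Liokumovich, Marques and Neves \cite{lmn} proved a Weyl law for $W_k$, whose constant is, to our knowledge, known only for surfaces (Chodosh and Mantoulidis \cite{cm}). The nodal sets of combinations of the first eigenfunctions need not form an asymptotically optimal sweepout (Talipov \cite{ta}). As for estimates free of the dimension, the zero set of a polynomial of degree $D$ has Gaussian area at most $D/\sqrt{2\pi}$ (Kane \cite{ka}), while for a random homogeneous polynomial the mean is $\sqrt{D/2\pi}$ (Kostlan \cite{ko}).

When the Ricci curvature is nonnegative there is an easy lower bound. Some member $u$ of a $k$-sweepout, viewed as a $\pm1$-valued function, is orthogonal to the first $k$ eigenfunctions. Thus $\langle u,P_\tau u\rangle\le e^{-\lambda_k\tau}$ for the heat semigroup $P_\tau$, and Ledoux's argument \cite{le} (inequality (\ref{eq:led}) below, with $\tau=1/\lambda_k$) gives $W_k\ge 0.28\sqrt{\lambda_k}$. Orthogonality alone cannot give a constant above $1/\pi$. Indeed, on $(\R/2\pi\Z)^n$ the function $\sign\cos(x_1+\dots+x_D)$ is orthogonal to all eigenfunctions with eigenvalue less than $D$, and its boundary has area $\sqrt D/\pi$.

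We show that in high dimension, for a wide range of $k$, the true constant is the larger number $1/\sqrt{2\pi}$. It is the same for Gaussian space, spheres, tori and powers of an arbitrary manifold. Throughout we put
\[
d=d(n,k)=\frac{\log k}{\log(n/\log k)} .
\]

\medskip
\noindent{\bf Main Result} {\em For every $\e>0$ and every closed connected Riemannian manifold $M$ of positive dimension there is $\alpha>0$ such that the following hold whenever $n\ge2$ and $n^{1/\alpha}\le k\le e^{\alpha n}$.

\noindent (1) If $X$ is $(\R^n,\gamma_n)$, the round sphere $S^n$, or the Riemannian product $M^n$, then
\[
(1-\e)\sqrt{\frac{\lambda_k(X)}{2\pi}}\le W_k(X)\le(1+\e)\sqrt{\frac{\lambda_k(X)}{2\pi}},
\]
and $\lambda_k(X)/\lambda_1(X)$ lies between $(1-\e)d$ and $(1+\e)d$.

\noindent (2) Every closed connected $n$-manifold $X$ with $\Ric\ge n-1$ satisfies
\[
W_k(X)\ge(1-\e)W_k(S^n).
\]
Except in the statement about $M^n$, the number $\alpha$ depends only on $\e$.}
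\medskip

Part (2) is an asymptotic L\'evy--Gromov inequality for the volume spectrum. Part (1) shows, for instance, that in this range any $k$ sets in Gaussian space can be bisected by a boundary of area about $\sqrt{d/2\pi}$. This is of smaller order than the $\sqrt{\log k}$ that every partition into $k$ equal sets requires. We do not reach $k=2^n$, nor the constant in the Weyl law; see the last remark.

The lower bounds rest on Theorem \ref{thm:1}, a $k$-parameter form of Borell's noise stability inequality \cite{bo}. We use the two-point functional with which Mossel and Neeman \cite{mon} reproved that inequality. Its Hessian at any point is governed by a Markov chain obtained by reweighting the heat kernel. A Moser-type iteration shows that no bounded reweighting has many large eigenvalues. Morse theory then turns this into a bound on cohomological dimension, in the manner of Andreotti and Frankel \cite{af}. The matching upper bound uses a random subspace of multilinear forms, chosen by the argument from Schechtman's proof of Dvoretzky's theorem \cite{sc89}.

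\section{Min--max noise stability for $k$ parameters}

We start by counting the large eigenvalues of a reweighted chain. Let $(x,x')$ be an exchangeable pair of random points, each with law $\mu$, and let $Pf(x)=\E[f(x')\,|\,x]$. Norms $\|\cdot\|_s$ refer to $\mu$. For $0<\rho<1$ and a bounded symmetric weight $\beta>0$ put
\[
Q_\beta(\eta)=\E\,\beta(x,x')\big(2\eta(x)\eta(x')-\rho\,\eta(x)^2-\rho\,\eta(x')^2\big).
\]

\begin{lm}\label{lm:1}
Let $N\ge1$ be an integer and $b\ge2$. Assume that $\|P^N\|_{2\to2b}\le1$ and $\tr P^{2N}<\infty$. If $1\le\beta\le B$ and $Q_\beta\ge0$ on a $K$-dimensional subspace of $L_2(\mu)$, then for every integer $j\ge0$
\[
K\le \rho^{-2N(j+1)}\,B^{4N+1}\,\big(\tr P^{2N}\big)^{1/b^{j}}.
\]
\end{lm}

\pf Put $\bar\beta(x)=\E[\beta\,|\,x]\in[1,B]$ and $Tf(x)=\E[\beta f(x')\,|\,x]/\bar\beta(x)$. Then $T$ is a self-adjoint Markov operator on $H=L_2(\bar\beta\mu)$, and
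\[
Q_\beta(\eta)=2\langle T\eta,\eta\rangle_H-2\rho\|\eta\|_H^2 .
\]
Also $Tg\le BPg$ for $g\ge0$. By Jensen's inequality, for $s\ge1$,
\begin{equation}\label{eq:dom}
|T^Nf|^s\le T^N|f|^s\le B^NP^N|f|^s .
\end{equation}
Taking $L_{2b}$ norms gives $\|T^Nf\|_{2bs}\le B^{N/s}\|f\|_{2s}$. The point is that the loss decreases as $s$ grows. Using this for $s=1,b,\dots,b^{j-1}$ we get
\[
\|T^{Nj}f\|_{2b^j}\le B^{N\sum_{0\le i<j}b^{-i}}\|f\|_2 .
\]
Let $r$ be the kernel of $P^N$ and $\kappa(x)=\|r(x,\cdot)\|_2^2$, so that $\int\kappa\,d\mu=\tr P^{2N}$. Put $s=b^j$ and $L=N(j+1)$. One more use of (\ref{eq:dom}), with the Cauchy--Schwarz inequality and $\sum b^{-i}\le2$, yields
\[
|T^Lf(x)|\le B^{N/s}\kappa(x)^{1/(2s)}\|T^{Nj}f\|_{2s}\le B^{2N}\kappa(x)^{1/(2s)}\|f\|_H .
\]
Let $f_1,\dots,f_K$ be an $H$-orthonormal basis of the given subspace. Applying the last inequality to its unit vectors, we find that $\sum_i|T^Lf_i|^2\le B^{4N}\kappa^{1/s}$ almost everywhere. Hence
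\[
\sum_i\|T^Lf_i\|_H^2\le B^{4N+1}\int\kappa^{1/s}d\mu\le B^{4N+1}\big(\tr P^{2N}\big)^{1/s}.
\]
On the other hand, the spectral theorem and Jensen's inequality give $\|T^Lf_i\|_H^2\ge\langle Tf_i,f_i\rangle_H^{2L}\ge\rho^{2L}$. \endpf

The forms $Q_\beta$ arise as Hessians. Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. Let $g,g'$ be standard normal variables with correlation $\rho$ and joint Gaussian density $\varphi_\rho$. For $s,t\in[-1,1]$ put $h_s=\Phi^{-1}(\frac{1+s}2)$ and
\[
J(s,t)=\E\sign(h_s-g)\sign(h_t-g')=4{\mathbb P}(g<h_s,\ g'<h_t)-s-t-1 .
\]
The following computation is that of \cite{mon}, in different coordinates.

\begin{lm}\label{lm:2}
$J$ is $1$-Lipschitz in each variable, $J(-s,-t)=J(s,t)\ge st$, and $J(0,0)=\frac2\pi\arcsin\rho$. On $(-1,1)^2$ it is smooth, and its second derivative in the direction $(\xi,\xi')$ is
\[
\varphi_\rho(h_s,h_t)\,(2\eta\eta'-\rho\eta^2-\rho\eta'^2),\qquad \eta=\frac{\xi}{\varphi(h_s)},\quad\eta'=\frac{\xi'}{\varphi(h_t)} .
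\]
\end{lm}

\pf Since $dh_s/ds=1/(2\varphi(h_s))$, we have $\partial_sJ=2\Phi\big(\frac{h_t-\rho h_s}{\sqrt{1-\rho^2}}\big)-1$. This gives the Lipschitz bound, and also
\[
\partial_s^2J=-\rho\,\frac{\varphi_\rho(h_s,h_t)}{\varphi(h_s)^2},\qquad
\partial_t\partial_sJ=\frac{\varphi_\rho(h_s,h_t)}{\varphi(h_s)\varphi(h_t)} .
\]
The formula for $\partial_t^2J$ is symmetric. Evenness is clear, $J\ge st$ is Slepian's inequality, and the value at the origin is Sheppard's formula. \endpf

Let $Y$ be a finite complex with a free cellular involution $y\mapsto-y$, and let $w\in H^1(Y/\pm;\Z_2)$ be the class of the double cover. By a {\em $k$-family} we mean a continuous map $y\mapsto u_y\in L_1(\mu)$, defined on such a $Y$ with $w^k\ne0$, for which $u_{-y}=-u_y$ and $|u_y|\le1$. The basic example is $Y=S^k$. The following proposition is the heart of the proof.

\begin{pr}\label{pr:1}
For $0<\rho,\e<1$ there is $B=B(\rho,\e)$ with the following property. Suppose that no form $Q_\beta$ with $1\le\beta\le B$ is nonnegative on a $k$-dimensional subspace of $L_2(\mu)$. Then every $k$-family has a member $u$ with
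\[
\langle u,Pu\rangle\le\frac2\pi\arcsin\rho+\e .
\]
\end{pr}

\pf For $|v|\le1$ put $S(v)=\E J(v(x),v(x'))$. By Lemma \ref{lm:2}, $S$ is even, it is $2$-Lipschitz on $L_1(\mu)$, $S(v)\ge\langle v,Pv\rangle$, and $S(0)=\frac2\pi\arcsin\rho$. Let $\delta=\e/8$, and let $B$ be the ratio of the maximum to the minimum of $\varphi_\rho(h_s,h_t)$ on $|s|,|t|\le1-\delta/2$.

Suppose the conclusion fails, so that $S(u_y)>S(0)+\e$ for all $y\in Y$. The family is compact in $L_1$. So there is a finite partition $\mathcal F$ into sets of positive measure with $\|u_y-\E[u_y|\mathcal F]\|_1\le\delta$ for all $y$. The functions $v_y=(1-\delta)\E[u_y|\mathcal F]$ satisfy $S(v_y)>S(0)+\e/2$. Identify $\mathcal F$-measurable functions with vectors $v=(v_i)$, and let $U$ be the open cube $\max|v_i|<1-\delta/2$.

At $v\in U$, the Hessian of $S$ in the direction $\xi$ is a positive multiple of $Q_\beta(\xi/\varphi(h_v))$, for a symmetric weight $1\le\beta\le B$ depending on $v$. By hypothesis it has at most $k-1$ nonnegative eigenvalues. The same is true of the Hessian of
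\[
\tilde S(v)=S(v)+\theta\sum_i\log\Big(1-\frac{v_i^2}{(1-\delta/2)^2}\Big),\qquad\theta>0,
\]
because the added term is concave. Take $\theta$ so small that $\tilde S(v_y)>S(0)+\e/4$ for all $y$, and choose a regular value $c\in(S(0),S(0)+\e/4)$ of $\tilde S$.

The set $\{\tilde S\ge c\}$ is a compact symmetric subset of $U$. It does not contain $0$, since $\tilde S(0)=S(0)$. So $Z=\{\tilde S\ge c\}/\pm$ is a compact flat manifold with boundary. Perturb $-\tilde S$ in the interior of $Z$, by a $C^2$-small amount, to a Morse function. By compactness its Hessian still has at most $k-1$ nonpositive eigenvalues at each point, so every critical point has index at most $k-1$. It follows that $Z$ has the homotopy type of a complex of dimension at most $k-1$ (\cite[\S3]{mi}), and $H^k(Z;\Z_2)=0$.

The odd map $y\mapsto v_y$ induces a map $Y/\pm\to Z$ which pulls back the class of the double cover of $Z$ to $w$. Thus $w^k=0$, a contradiction. \endpf

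Now let $P_t$ be a reversible Markov semigroup on a probability space. For $A\ge1$ we say that it satisfies $H(A,n)$ if
\[
\|P_t\|_{2\to e^{2t}/A}\le1\quad\hbox{and}\quad \tr P_t\le e^n\qquad\hbox{for all }t\ge A .
\]
Here $n$ is a parameter, and need not be a dimension.

\begin{thm}\label{thm:1}
For $A\ge1$, $\sigma>0$ and $0<\e<1$ there is $\alpha>0$ such that the following holds. If $P_t$ satisfies $H(A,n)$ and $3\le n\le k\le e^{\alpha n}$, then every $k$-family has a member $u$ with
\[
\langle u,P_{\sigma/d}\,u\rangle\le\frac2\pi\arcsin e^{-\sigma}+\e .
\]
Moreover, the eigenvalues $e^{-\lambda_it}$ of $P_t$ satisfy $\lambda_k\ge(1-\e)d$.
\end{thm}

\pf Put $\ell=\log(n/\log k)\ge\log(1/\alpha)$. Then $d\ge1$, $\log k=d\ell$ and $\log(n/d)=\ell+\log\ell$. Choose $\sigma'\in((1-\e)\sigma,\sigma)$ such that $\rho=e^{-\sigma'}$ satisfies $\frac2\pi\arcsin\rho\le\frac2\pi\arcsin e^{-\sigma}+\e/2$. Let $B=B(\rho,\e/2)$, and choose $t_0\ge A$ so large that
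\[
\theta:=\frac{\sigma'}{\sigma}\cdot\frac{2t_0}{2t_0-\log 2A}<1 .
\]
Apply Lemma \ref{lm:1} to $P=P_{\sigma/d}$ with
\[
N=\Big\lceil\frac{t_0d}\sigma\Big\rceil,\quad t=\frac{N\sigma}d\in[t_0,t_0+\sigma],\quad b=\frac{e^{2t}}{2A}\ge2,\quad j=\Big\lceil\frac{\log(n/d)}{\log b}\Big\rceil .
\]
If $1\le\beta\le B$ and $Q_\beta\ge0$ on a subspace of dimension $K$, then
\begin{align*}
\log K&\le2\frac{\sigma'}\sigma\,td\,(j+1)+(4N+1)\log B+d\\
&\le\theta d\log(n/d)+Cd=\Big(\theta+\frac{\theta\log\ell+C}{\ell}\Big)\log k,
\end{align*}
where $C$ depends only on $A,\sigma,\e$. For small $\alpha$ this gives $K<k$, and Proposition \ref{pr:1} applies. For the last assertion, note that $Q_1\ge0$ on the span of the eigenfunctions with $\lambda_i\le\sigma'd/\sigma$. \endpf

\section{Min--max isoperimetry for $k$ sets}

From now on $(X,\mu)$ is either a closed connected Riemannian manifold with its normalized volume, or Gaussian space. The semigroup $P_t$ is generated by $\Delta$ in the first case and by $\Delta-x\cdot\nabla$ in the second. We write $\per(E)$ for the total variation of $1_E$ with respect to $\mu$. It is lower semicontinuous in $L_1(\mu)$.

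\begin{df}\label{df:1}
A {\em $k$-sweepout} of $X$ is a $k$-family of the form $u_y=2\cdot1_{E_y}-1$, where the sets $E_y$ have finite perimeter. The {\em $k$-th width} of $X$ is
\[
W_k(X)=\inf\ \sup_y\ \per(E_y),
\]
the infimum being over all $k$-sweepouts.
\end{df}

On a closed manifold, $E\mapsto\partial E$ is the universal double cover of the space of boundaries modulo $2$ (see \cite{man}). So ${\rm vol}(X)W_k(X)$ is the usual $k$-th width. It is customary, as in \cite{lmn}, to require also that the area inside balls of radius $r$ tend to $0$ with $r$, uniformly over the family. Our lower bounds do not use this condition and our constructions satisfy it, so the results hold with either convention.

\begin{co}\label{co:1}
For $A\ge1$ and $\e>0$ there is $\alpha>0$ such that the following holds. Let $X$ be Gaussian space or have $\Ric\ge-A$, and let its semigroup satisfy $H(A,n)$. If $3\le n\le k\le e^{\alpha n}$, then $W_k(X)\ge(1-\e)\sqrt{d/2\pi}$.
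\end{co}

\pf Under the curvature assumption, $|\nabla P_su|\le e^{As}/\sqrt{\pi s}$ whenever $|u|\le1$ (\cite{bl}; see also \cite{dm}). If $u=2\cdot1_E-1$, the divergence theorem gives $-\frac{d}{ds}\langle u,P_su\rangle\le2\per(E)\|\nabla P_su\|_\infty$. Hence, as in \cite{le},
\begin{equation}\label{eq:led}
1-\langle u,P_\tau u\rangle\le4e^{A\tau}\sqrt{\tau/\pi}\,\per(E).
\end{equation}
(If the curvature is nonnegative, the factor $e^{A\tau}$ can be omitted.) Use Theorem \ref{thm:1} with a small $\sigma$ and with error $\sigma$, and take $\tau=\sigma/d\le\sigma$. We get
\[
W_k(X)\ge\frac{e^{-A\sigma}}4\sqrt{\frac{\pi d}{\sigma}}\Big(\frac2\pi\arccos e^{-\sigma}-\sigma\Big).
\]
Since $\arccos e^{-\sigma}\sim\sqrt{2\sigma}$ as $\sigma\to0$, the assertion follows. \endpf

For the upper bound we need a Dvoretzky-type estimate. The argument is from \cite{sc89}, where it is applied to norms.

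\begin{lm}\label{lm:3}
Let $\Psi$ be an $L$-Lipschitz function on a Euclidean space, and let $c_0,\dots,c_k$ be independent standard Gaussian vectors in that space. Then, for an absolute constant $C$,
\[
\E\sup_{a\in S^k}\Psi\Big(\sum a_ic_i\Big)\le\E\Psi(c_0)+CL\sqrt{k+1}.
\]
\end{lm}

\pf Write $c(a)=\sum a_ic_i$. For $a,a'\in S^k$ the vectors $c(a+a')$ and $c(a-a')$ are independent. Given the first, $\Psi(c(a))-\Psi(c(a'))$ is an odd $L$-Lipschitz function of the second. By Gaussian concentration it is subgaussian with parameter $L|a-a'|$. Dudley's entropy bound on $S^k$ finishes the proof. \endpf

\begin{pr}\label{pr:2}
Let $M$ be $(\R,\gamma_1)$, or a fixed closed connected manifold with $\lambda_1(M)=1$. If $n\to\infty$, $\log k/\log n\to\infty$ and $\log k/n\to0$, then
\[
W_k(M^n)\le(1+o(1))\sqrt{d/2\pi}.
\]
In the Gaussian case the sweepouts can be taken to consist of sets $\{f>0\}$, where $f$ ranges over a space of homogeneous harmonic polynomials.
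\end{pr}

\pf Fix $0<\e<1/4$. Constants $C$ may depend on $M$ and $\e$. Note that $d\to\infty$.

\smallskip\noindent{\em Two auxiliary functions.} There is a smooth Lipschitz function $\psi$ on $M$, with mean $0$ and variance $1$, such that
\[
\E|\nabla\psi|^2\le1+\e,\qquad\E\psi^4+\E|\psi|^{-1/4}\le C,\qquad\sup_t\per\{\psi>t\}\le C .
\]
On the Gaussian line take $\psi(x)=x$. On a closed manifold take a normalized Morse function close to a first eigenfunction; the last two bounds follow from the Morse lemma.

There is also a function $\zeta\in W^{1,2}(M^8)$ with standard normal law such that
\begin{equation}\label{eq:zeta}
|\nabla\zeta|^2\le Ce^{\zeta^2/4}.
\end{equation}
In the Gaussian case take a coordinate. On a closed manifold, the law of the distance from a fixed point has bounded density. Composing this distance with its distribution function gives a Lipschitz function $\vartheta$ which is uniformly distributed on $[0,1]$. Let $F_8$ be the distribution function of a sum of eight independent uniform variables, and put $V=F_8(\sum_{i\le8}\vartheta(x_i))$ and $\zeta=\Phi^{-1}(V)$. We have $F_8'\le C\min(F_8,1-F_8)^{7/8}$, and
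\[
C^{-1}e^{-\zeta^2}\le\min(V,1-V)\le C\varphi(\zeta).
\]
So $|\nabla\zeta|\le C\min(V,1-V)^{-1/8}$, which gives (\ref{eq:zeta}).

\smallskip\noindent{\em The family.} Put
\[
D=\lceil(1+\e)d\rceil,\qquad m=\lfloor n/(2D)\rfloor,\qquad p=\lfloor n/16\rfloor-1 .
\]
Then $m\to\infty$, $m/p\to0$, and for every fixed $C$
\begin{equation}\label{eq:room}
(m/C)^{D-1}=k^{1+\e+o(1)}.
\end{equation}
Applying $\zeta$ to $p+1$ disjoint groups of eight factors of $M^n$ gives independent standard normal variables $z=(z_1,\dots,z_p)$ and $z_{p+1}$. Among the remaining factors choose $D$ blocks of size $m$, with coordinates $x=(x_{b,i})$. Put $y_b=(\psi(x_{b,i}))_{i\le m}\in\R^m$ and $\hat y_b=y_b/|y_b|$.

By the arithmetic--geometric mean inequality, $\E(m/|y_b|^2)^2\le(\E|\psi|^{-4/m})^m\le C$ for $m\ge16$. The law of large numbers, with uniform integrability, then gives the first of the following estimates, and the Cauchy--Schwarz inequality gives the second:
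\begin{equation}\label{eq:y}
\E\frac{\sum_i|\nabla\psi(x_{b,i})|^2}{|y_b|^2}\le1+\e+o(1),\qquad\E\langle\hat y_b,v\rangle^2\le\frac Cm|v|^2\quad(v\in\R^m).
\end{equation}
For a multilinear map $c:(\R^m)^D\to\R^p$ let $|c|$ be the Euclidean norm of its coefficients, and put
\[
G_c(x)=c(y_1,\dots,y_D),\qquad E_c=\{\langle z,G_c(x)\rangle>0\}.
\]
If $c\ne0$, then $\langle z,G_c\rangle$ is a nonzero multilinear form in independent atomless variables, so it vanishes only on a null set. Hence $c\mapsto2\cdot1_{E_c}-1$ is odd and $L_1$-continuous on $\{c\ne0\}$. In the Gaussian case this form is a homogeneous harmonic polynomial.

\smallskip\noindent{\em The subspace.} Define $\Gamma_b^c(x):\R^m\to\R^p$ by
\[
\Gamma_b^c(x)v=p^{-1/2}c(\hat y_1,\dots,\hat y_{b-1},v,\hat y_{b+1},\dots,\hat y_D).
\]
It does not depend on the $b$-th block. Put
\[
\Psi(c)=\sum_{b=1}^D\E_x\Big(\max_{|v|=1}\big||\Gamma_b^c(x)v|-1\big|-\e\Big)_+ .
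\]
By (\ref{eq:y}) and independence, $\E_x\|\Gamma_b^c\|_{HS}^2\le(C/m)^{D-1}|c|^2$. So $\Psi$ is Lipschitz with constant $L=D(C/m)^{(D-1)/2}$.

If $c$ is standard Gaussian and $x$ is fixed, then $\sqrt p\,\Gamma_b^c(x)$ is a standard Gaussian $p\times m$ matrix. Its singular values are within $\sqrt m+t$ of $\sqrt p$ with probability at least $1-2e^{-t^2/2}$ (\cite{ds}). Thus $\E\Psi\le CDe^{-p\e^2/8}$ for large $n$. By (\ref{eq:room}) we have $L\sqrt{k+1}\le nk^{-\e/2+o(1)}$, and $k$ exceeds every power of $n$. So Lemma \ref{lm:3} provides $c_0,\dots,c_k$ such that
\[
\Psi(c)\le n^{-2}\qquad\hbox{for all }c=\sum a_ic_i,\ a\in S^k .
\]
These $c$ are nonzero, because $\Psi(0)=D(1-\e)$. It remains to bound $\per(E_c)$ for each of them.

\smallskip\noindent{\em The perimeter.} Fix such a $c$. Call the block $b$ {\em good} at $x$ if all singular values of $\Gamma_b^c(x)$ lie in $[1-2\e,1+2\e]$, and {\em bad} otherwise. By Markov's inequality,
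\begin{equation}\label{eq:bad}
\sum_b{\mathbb P}_x(b\hbox{ is bad})\le\frac1{\e n^2}.
\end{equation}
For $\delta>0$ let $R(x)=(G_c(x),\delta)/|(G_c(x),\delta)|$, which is a smooth map into $S^p$. Put $\tilde z=(z,z_{p+1})$ and $F=\langle\tilde z,R(x)\rangle$. The sets $\{F>0\}$ converge to $E_c$ in $L_1$ as $\delta\to0$, so it is enough to bound their perimeters uniformly in $\delta$. By lower semicontinuity again,
\[
\per\{F>0\}\le\liminf_{s\to0}\frac1{2s}\,\E\big[|\nabla F|\,1_{|F|<s}\big].
\]
Given $x$, the variable $F$ is standard normal. It is independent of $\nabla_xF=(\nabla R)^T\tilde z$, because the derivatives of $R$ are orthogonal to $R$. By (\ref{eq:zeta}), the rest of the gradient of $F$ has squared length at most $C\sum_iR_i^2e^{z_i^2/4}$. Given $x$ and a value of $F$ in $[-1,1]$, each $z_i$ is normal with mean in $[-1,1]$ and variance at most $1$. So this sum has bounded conditional expectation, and
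\begin{equation}\label{eq:kr}
\per\{F>0\}\le C+\frac1{\sqrt{2\pi}}\,\E\|\nabla R\|_{HS}.
\end{equation}

Write $\nabla_{b,i}$ for the gradient in the factor $x_{b,i}$. Up to a positive factor independent of the $b$-th block, $G_c$ equals $\Gamma_b^cy_b$. So if $b$ is good,
\[
|\nabla_{b,i}R|\le\frac{|\Gamma_b^ce_i|}{|\Gamma_b^cy_b|}\,|\nabla\psi(x_{b,i})|\le\frac{1+2\e}{1-2\e}\cdot\frac{|\nabla\psi(x_{b,i})|}{|y_b|}.
\]
For an arbitrary block, fix all coordinates but $x_{b,i}$. Then $R=q(\psi(x_{b,i}))$, where $q$ is the radial projection to $S^p$ of an affine function of one variable which never vanishes. The curve $q$ has length at most $\pi$. By the coarea formula,
\[
\E_{x_{b,i}}|\nabla_{b,i}R|=\int|q'(t)|\per\{\psi>t\}\,dt\le C .
\]
Whether $b$ is bad does not depend on $x_{b,i}$. Therefore (\ref{eq:y}) and (\ref{eq:bad}) give
\begin{align*}
\E\|\nabla R\|_{HS}&\le\Big(\E\sum_{b\ {\rm good}}\sum_i|\nabla_{b,i}R|^2\Big)^{1/2}+\E\sum_{b\ {\rm bad}}\sum_i|\nabla_{b,i}R|\\
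&\le\frac{1+2\e}{1-2\e}\sqrt{(1+\e+o(1))D}+\frac{Cm}{\e n^2}.
\end{align*}
Insert this in (\ref{eq:kr}). As $d\to\infty$ and $\e$ is arbitrary, the proposition follows. \endpf

These sweepouts satisfy the condition on small balls mentioned after Definition \ref{df:1}. Indeed, for closed $M$ almost every slice of $E_c$ along one factor is, up to complements and null sets, a set $\{\psi>t\}$, a metric ball, or empty. Such slices have uniformly bounded perimeter. Summing over the factors, the area of $\partial E_c$ in a ball of radius $r$ is $O(r^{n-1})$ as $r\to0$, uniformly in $c$. For the algebraic hypersurfaces used below on the sphere, the condition follows from Crofton's formula.

\medskip
\noindent{\bf Proof of the Main Result: \ } It suffices to prove the assertions, with $o(1)$ in place of $\e$, along any sequence with $n\to\infty$, $\log k/\log n\to\infty$ and $\log k/n\to0$. We first verify $H(A,n)$, with $A$ independent of $n$, in each case.

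For $\gamma_n$, Nelson's theorem gives $\|P_t\|_{2\to1+e^{2t}}\le1$, and $\tr P_t=(1-e^{-t})^{-n}$. So $H(1,n)$ holds.

Next let $X$ be an $n$-manifold with $\Ric\ge n-1$, and multiply distances by $\sqrt{n-1}$, so that $\Ric\ge1$. The same hypercontractive estimate holds by the theorems of Bakry--\'Emery and Gross (\cite[Chapter 5]{bgl}). The heat trace of $X$ is at most that of the equally rescaled sphere (\cite{bbg}). The latter has eigenvalues $i(i+n-1)/(n-1)\ge i$ with multiplicities at most $\binom{n+i}{i}$. So $\tr P_t\le(1-e^{-t})^{-n-1}$, and again $H(1,n)$ holds.

Finally let $M$ be closed, and scale it so that $\lambda_1(M)=1$. For $t\ge1$ and $f$ of mean zero on $M$ we have $|P_tf|\le s:=C_Me^{-t}\|f\|_2$. Let $a\in\R$ and $r\ge2$. Convexity and Bonami's two-point inequality (\cite[Chapter 9]{od}) give
\[
\|a+P_tf\|_r\le\Big(\frac{|a+s|^r+|a-s|^r}2\Big)^{1/r}\le\big(a^2+(r-1)s^2\big)^{1/2}.
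\]
Thus $\|P_t\|_{2\to r}\le1$ for $2\le r\le e^{2t}/C_M^2$, and this passes to $M^n$ by Minkowski's inequality. The heat trace of $M^n$ is the $n$-th power of that of $M$, which tends to $1$ as $t\to\infty$. Also $M^n$ has the same lower Ricci bound as $M$. So $M^n$ satisfies $H(A,n)$ and $\Ric\ge-A$ for some $A=A(M)$.

Now undo the scalings, and recall that $\lambda_1(S^n)=n$. For the spaces in (1), Corollary \ref{co:1} and Theorem \ref{thm:1} give
\[
W_k(X)\ge(1-o(1))\sqrt{\lambda_1(X)d/2\pi},\qquad\lambda_k(X)\ge(1-o(1))\lambda_1(X)d .
\]
For the manifolds in (2) they give $W_k(X)\ge(1-o(1))\sqrt{nd/2\pi}$, uniformly in $X$.

The matching upper bound for $W_k$ is Proposition \ref{pr:2} in the case of $\gamma_n$ and of $M^n$. For the sphere, use that proposition in $\R^{n+1}$, where it produces cones. For a cone $E$ and a standard Gaussian vector $g$,
\[
\per(E)=\E|g|^{-1}\,\per(E\cap S^n)\ge(n+1)^{-1/2}\per(E\cap S^n).
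\]
Hence $W_k(S^n)\le(1+o(1))\sqrt{nd/2\pi}$, which also proves (2).

It remains to bound $\lambda_k$ from above. Take $D$ and $m$ as in the proof of Proposition \ref{pr:2}, and a first eigenfunction $\phi$ of the factor. The $m^D>k$ products $\prod_b\phi(x_{b,i_b})$ are orthogonal eigenfunctions with eigenvalue $D\lambda_1$. On $S^n$ the products $\prod_bx_{b,i_b}$ of coordinates are independent spherical harmonics with eigenvalue $D(D+n-1)=(1+o(1))Dn$. Since $D\le(1+\e)d+1$ and $\e$ is arbitrary, the proof is complete. \endpf

\begin{re}
Theorem \ref{thm:1} uses no geometry. It applies, for example, to the noise semigroup on $\{-1,1\}^n$, which satisfies $H(1,n)$. There it gives the Gaussian stability bound for some member of each $k$-family, for $3\le n\le k\le e^{\alpha n}$, with no assumption on influences.
\end{re}

\begin{re}
Does $W_k(S^n)=(1+o(1))\sqrt{\lambda_k/2\pi}$ remain true for $k=2^n$, the case singled out in \cite{sc}, and for all larger $k$? If so, the constant in the Weyl law of \cite{lmn} for $n$-manifolds is $(1+o(1))\sqrt{n/e}$. Our lower bound does not decide this. The factor $B^{4N+1}$ in Lemma \ref{lm:1} is $e^{O(d)}$, and it is negligible compared with $k$ only when $d=o(n)$.
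\end{re}

\end{document}
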